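# Sensitivity analysis in convex programming without assuming differentiable multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the formula of Jiménez Guerra, Melguizo and Muñoz-Bouzo that expresses the sensitivity of a convex vector program through a dual solution and the derivative of the dual solution map. Optimality is defined by a positive operator into an order complete Banach lattice $W$, and solutions and multipliers are assumed to exist on an open set of right-hand sides. In arbitrary Banach spaces, we find a condition on the multipliers that is necessary and sufficient for the formula to hold at a point for all programs with a given value function. When the constraint space is finite-dimensional, the formula holds almost everywhere for every program if and only if $W$ is lattice isomorphic to some $\ell^1(I)$. For every other lattice it can fail everywhere. A modified formula holds at every right-hand side, for every program, exactly when $W$ has order continuous norm.

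*Keywords:* Vector optimization; Set-valued map; Contingent derivative; Banach lattice; Alexandrov's theorem

## 1. Introduction

A vector program usually has many optimal values, so its response to a change of parameters has to be described by a derivative of a set-valued map. One approach differentiates the whole efficient frontier, as in Tanino [2] and Shi [3] and, with convex processes as multipliers, in [8]. Another, due to Balbás and Jiménez Guerra [4], fixes a strictly positive operator $T$ with values in a Banach lattice $W$ and follows the efficient points at which the image of the objective under $T$ is least.

Let $\Upsilon(b)$ be the set of these points for the right-hand side $b$, let $\Psi(b)$ be the set of associated dual solutions, and let $\pi$ be the projection onto $\operatorname{Ker}T$. The main theorem of Jiménez Guerra, Melguizo and Muñoz-Bouzo [1, Theorem 6] states that $\Upsilon$ is derivable and that

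$$D\Upsilon(b,y)(u)=-Gu-\pi\,D\Psi(b,G)(u)(b)\qquad\text{for all }u. \tag{S}$$

Its hypotheses include the derivability of $\Psi$ and the Fréchet differentiability of the multiplier map $T\Psi$. (Only the opening sections of [1] were available to me. This description rests on them and on my recollection of that paper and its sequels, and no proof below depends on it.) Later work treats more general parameters and the circatangent derivative [5–7]. Hypotheses of this kind concern the solutions, not the data, and it is natural to ask how far they are needed.

We answer this question for a fixed $T$, assuming that solutions and multipliers exist for all $b$ in an open convex set.

* In arbitrary Banach spaces, a compactness condition on the multipliers gives (S), and derivability passes from $\Psi$ to $\Upsilon$. No weaker condition on the value function guarantees (S).
* If the constraint space is finite-dimensional and $W$ is lattice isomorphic to $\ell^1(I)$, no regularity hypothesis is needed. For almost every $b$, (S) holds at all optimal values and all associated dual solutions, and $\Upsilon$ is derivable exactly where $\Psi$ is. For every other $W$, some program violates (S) at every $b$. This is our main result.
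* If $\Psi$ is projected before it is differentiated, and $G$ is chosen according to the direction, the formula holds at every $b$ for all programs exactly when $W$ has order continuous norm.

Directional compactness is a familiar assumption in set-valued chain rules and goes back to Penot [9]; the new point here is its necessity. The first order theory of convex operators that we use is due to Valadier [10] and Borwein [11]. For finite-dimensional $W$, almost everywhere differentiability of the multipliers is a direct consequence of Alexandrov's theorem. We determine all lattices to which it extends.

Section 2 fixes the notation and describes the dual solutions. Section 3 computes the tangent vectors of $\Psi$ (Theorem 4) and studies the differentiability of the multipliers (Theorems 5 and 6). Section 4 contains the pointwise results (Theorems 7 and 9), the main result and its sharpness (Theorems 10 and 11), and the results for other lattices (Theorems 12 and 13). It ends with the particular case of strongly convex programs.

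## 2. Notations and preliminaries

Let $X,Y,Z$ be real Banach spaces, with $Y$ and $Z$ ordered by closed convex pointed cones $Y_+$ and $Z_+$. Let $W\ne\{0\}$ be an order complete Banach lattice. Let $T\in\mathfrak L(Y,W)$ be surjective, with $T(Y_+\setminus\{0\})\subset W_+\setminus\{0\}$, and suppose that $\operatorname{Ker}T$ has a closed complement $Y_T$. Put $\widehat T=T|_{Y_T}$ and $\pi=\mathrm{Id}-\widehat T^{-1}T$.

Let $V\subset Z\setminus\{0\}$ be nonempty, open and convex, let $B\subset X$ be convex, and let $f:B\to Y$ and $g:B\to Z$ be convex. For $b\in V$ consider

$$\operatorname{Min} f(x),\qquad x\in B,\quad g(x)\le b. \tag{$P_b$}$$

When we speak of *every program*, $Z$, $Z_+$, $V$ and $W$ are fixed and the remaining data vary.

We use the definitions of [1,4]. A feasible $x_b$ is *$T$-optimal* if $Tf(x_b)\le Tf(x)$ for all feasible $x$. We write $v(b)=Tf(x_b)$ and

$$\Upsilon(b)=\{f(x_b):x_b\text{ is $T$-optimal for }(P_b)\}.$$

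For positive $L\in\mathfrak L(Z,W)$ put $\varphi(L)=\inf_{x\in B}(Tf(x)+Lg(x))$ when this infimum exists. The set of *Lagrange $T$-multipliers* is

$$\Lambda(b)=\{L\ge0:\varphi(L)-Lb=v(b)\}.$$

The dual program maximizes $\widehat T^{-1}\varphi(TG)-Gb$ over those $G\in\mathfrak L(Z,Y)$ for which $TG\ge0$ and $\varphi(TG)$ exists. We call $(b,y,G)$ an *associated triple* if $y\in\Upsilon(b)$ and $G$ is a $T$-optimal dual solution with dual value $y$. Let $\Psi(b)$ be the set of all such $G$.

Except in Lemma 1, all programs are assumed to satisfy:

**(H)** For every $b\in V$, $(P_b)$ has a $T$-optimal solution and $\Lambda(b)\neq\emptyset$.

**Lemma 1.** *Suppose that $(P_b)$ has a $T$-optimal solution for every $b\in V$.*

(a) *The map $v$ is convex and decreasing, and*
$$\Lambda(b)=\{L\in\mathfrak L(Z,W):v(z)+Lz\ge v(b)+Lb\ \text{ for all }z\in V\}.$$

(b) *If $\dim Z<\infty$, then (H) holds.*

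(c) *If (H) holds, then $v$ is locally Lipschitz.*

**Proof.** (a) Convex combinations of optimal solutions give convexity, and inclusion of feasible sets gives monotonicity. If $L\in\Lambda(b)$, then
$$v(z)+Lz\ge Tf(x_z)+Lg(x_z)\ge v(b)+Lb.$$

Conversely, let $L$ satisfy the stated inequality, and take $x\in B$ and $k\in Z_+$. For small $s>0$ the point $z=b+s(g(x)+k-b)$ lies in $V$, and $(1-s)x_b+sx$ is feasible for $(P_z)$. Hence $v(z)\le(1-s)v(b)+sTf(x)$, which gives
$$Tf(x)+L(g(x)+k-b)\ge v(b).$$
Replacing $k$ by $nk$ and letting $n\to\infty$ shows that $L\ge0$. Taking $k=0$ gives $\varphi(L)-Lb\ge v(b)$, and evaluation at $x_b$ gives the reverse inequality.

(b) As in [10], order completeness allows us to define the sublinear map
$$p(u)=\inf\{(v(b+tu)-v(b))/t:\ t>0,\ b+tu\in V\}.$$
By the Hahn–Banach–Kantorovich theorem, for each $u$ there is a linear $M:Z\to W$ with
$$M\le p,\qquad Mu=p(u). \tag{1}$$
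By (a), $-M\in\Lambda(b)$ whenever $M$ is continuous. Continuity is automatic if $\dim Z<\infty$.

(c) Fix $L\in\Lambda(b)$ and put $R(h)=v(b+h)-v(b)+Lh\ge0$. For positive $w^*\in W^*$ with $\|w^*\|\le1$, the convex function $w^*R$ has a continuous subgradient at each point, so it is lower semicontinuous. The supremum of these functions is $\|R\|$. It is finite, convex and lower semicontinuous on an open subset of a Banach space, hence continuous. The functions $w^*R$ are therefore uniformly bounded on a ball about $0$, and equi-Lipschitz on a smaller ball. Every functional of norm at most one is a difference of two such $w^*$, so $R$ is Lipschitz there. ∎

We keep the notation $R$. By (a),
$$0\le R(h)\le (L-L')h\qquad\text{for }L'\in\Lambda(b+h). \tag{2}$$

**Lemma 2.** *Let $y\in\Upsilon(b)$. The triple $(b,y,G)$ is associated if and only if $TG\in\Lambda(b)$ and $\pi Gb=-\pi y$. Consequently*
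$$\Upsilon(b)=\widehat T^{-1}v(b)+\pi\Upsilon(b),\qquad \Psi(b)=\widehat T^{-1}\Lambda(b)+\pi\Psi(b), \tag{3}$$
*where $\pi\Psi(b)=\{K\in\mathfrak L(Z,\operatorname{Ker}T):-Kb\in\pi\Upsilon(b)\}$. Moreover, $T\Psi=\Lambda$.*

**Proof.** Applying $T$ and $\pi$ to $y=\widehat T^{-1}\varphi(TG)-Gb$ shows that this equation, together with dual feasibility, is equivalent to the two conditions. Dual optimality then follows, because every feasible $G'$ satisfies
$$\varphi(TG')-TG'b\le Tf(x_b)+TG'(g(x_b)-b)\le v(b).$$
The components $TG$ and $\pi G$ can be chosen independently. Finally, $K\mapsto Kb$ maps onto $\operatorname{Ker}T$ because $b\ne0$. ∎

Let $F$ be a set-valued map on $V$ and let $y\in F(b)$. Given $t_n\to0^+$ and $u_n\to u$, put $b_n=b+t_nu_n$. We call $w$ a *velocity* of $F$ along these sequences if there are $y_n\in F(b_n)$, for large $n$, with $(y_n-y)/t_n\to w$ in norm.

The *contingent derivative* $DF(b,y)(u)$ consists of the velocities along some such sequences. The *adjacent derivative* $D^\flat F(b,y)(u)$ consists of those $w$ which, for every $t_n\to0^+$, are velocities for some $u_n\to u$. The map $F$ is *derivable* at $(b,y)$ if the two coincide for all $u$ [13]. We write (S$^\flat$) for (S) with $D^\flat$ on both sides.

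**Definition 3.** Let $L\in\Lambda(b)$. *Condition* (C) holds at $(b,L)$ if, whenever $t_n\to0^+$, $u_n\to u$ and $(v(b_n)-v(b))/t_n$ converges, $\Lambda$ has a velocity along a subsequence.

The map $\Lambda$ is *Fréchet differentiable* at $b$ if $\Lambda(b)=\{L\}$ and there is a bounded linear $A:Z\to\mathfrak L(Z,W)$ with
$$\sup_{L'\in\Lambda(b+h)}\|L'-L-Ah\|=o(\|h\|).$$

Condition (C) holds if some selection of $\Lambda$ through $(b,L)$ is Fréchet differentiable at $b$. In turn, (C) implies
$$\operatorname{dist}(L,\Lambda(b+h))=O(\|h\|). \tag{4}$$
Indeed, suppose that $h_n\to0$ and that the distances $d_n=\operatorname{dist}(L,\Lambda(b+h_n))$ satisfy $d_n/\|h_n\|\to\infty$. Take $t_n=(\|h_n\|\min\{d_n,1\})^{1/2}$ and $u_n=h_n/t_n\to0$. The quotients of $v$ tend to $0$ by Lemma 1(c), whereas $d_n/t_n\to\infty$, so (C) fails. If $Z$ and $W$ are finite-dimensional, (4) is equivalent to (C), by compactness.

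Our counterexamples start from the following programs. For a convex decreasing $\phi:Z\to W$, let $P[\phi]$ be the program with $X=B=Z$, $Y=W$, $f=\phi$, and with $g$ and $T$ the identities. Then $\Upsilon=v=\phi$, $\pi=0$ and $\Psi=\Lambda$. Where $\phi$ is differentiable, $\Lambda(b)=\{-\phi'(b)\}$. We also fix a nonzero $\ell\in Z^*$ that is nonnegative on $Z_+$; it exists by separation.

## 3. Properties of the dual solution map

The first result describes the velocities of $\Psi$ with no regularity assumption.

**Theorem 4.** *Let $(b,y,G)$ be associated and let $L=TG$. Fix $t_n\to0^+$ and $u_n\to u$, and take the velocities of $\Upsilon,\Psi,\Lambda,\pi\Upsilon,\pi\Psi$ at $y,G,L,\pi y,\pi G$, respectively.*

(a) *An operator $K\in\mathfrak L(Z,\operatorname{Ker}T)$ is a velocity of $\pi\Psi$ if and only if $-\pi Gu-Kb$ is a velocity of $\pi\Upsilon$.*

(b) *If $\Lambda$ has a velocity, then $(v(b_n)-v(b))/t_n\to-Lu$.*

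(c) *An operator $H\in\mathfrak L(Z,Y)$ is a velocity of $\Psi$ if and only if $TH$ is a velocity of $\Lambda$ and $-Gu-\pi Hb$ is a velocity of $\Upsilon$.*

**Proof.** (a) If $\pi G+t_nK_n\in\pi\Psi(b_n)$ and $K_n\to K$, then
$$-(\pi G+t_nK_n)b_n=\pi y+t_n(-\pi Gu_n-K_nb_n)$$
belongs to $\pi\Upsilon(b_n)$. This proves one implication.

Conversely, let $\pi y+t_nk_n\in\pi\Upsilon(b_n)$ with $k_n\to-\pi Gu-Kb$. Choose $\beta\in Z^*$ with $\beta(b)=1$ and, for large $n$, put
$$K_n=K-\frac{\beta(\cdot)}{\beta(b_n)}\,(k_n+\pi Gu_n+Kb_n).$$
Then $K_n\to K$ and $-(\pi G+t_nK_n)b_n=\pi y+t_nk_n$. By Lemma 2, $\pi G+t_nK_n\in\pi\Psi(b_n)$.

(b) By (2), $\|R(t_nu_n)\|=O(t_n^2)$.

(c) By (3), $H$ is a velocity of $\Psi$ exactly when $TH$ and $\pi H$ are velocities of $\Lambda$ and $\pi\Psi$. Suppose that $TH$ is a velocity of $\Lambda$. By (b) and (3), the velocities of $\Upsilon$ are those of $\pi\Upsilon$ translated by $-\widehat T^{-1}Lu$. Now apply (a) to $K=\pi H$ and use $G=\widehat T^{-1}L+\pi G$. ∎

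We turn to the multipliers. Alexandrov's theorem [14, Theorems 1.1 and 1.2] says that a real convex function $\phi$ on an open convex subset of $\mathbb R^m$ has, at almost every $b$, a gradient and a positive semidefinite Hessian $Q$ with
$$\phi(b+h)=\phi(b)+\nabla\phi(b)\cdot h+\tfrac12Qh\cdot h+o(|h|^2),$$
$$\sup_{\xi\in\partial\phi(b+h)}|\xi-\nabla\phi(b)-Qh|=o(|h|).$$
The next proof combines it with a tail estimate, in the spirit of Fubini's theorem on series of monotone functions.

**Theorem 5.** *If $\dim Z<\infty$ and $W$ is lattice isomorphic to $\ell^1(I)$, then $\Lambda$ is Fréchet differentiable at almost every $b\in V$.*

**Proof.** We may take $Z=\mathbb R^m$, with the Euclidean norm and basis $(e_j)$, and $W=\ell^1(I)$. Since $v$ is continuous and $V$ is separable, only countably many coordinates of $v$ are not identically zero. By Lemma 1(a), the other coordinates of all multipliers vanish. So we may assume $I=\mathbb N$, adding zero coordinates if necessary.

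The coordinates $v_i$ and the tails $s_N=\sum_{i>N}v_i$, $N\ge0$, are convex. At almost every $b$ they all satisfy Alexandrov's theorem, with Hessians $Q_i$ and $P_N$. As $P_N=Q_{N+1}+P_{N+1}$, the traces $\operatorname{tr}P_N$ decrease, and
$$\sum_{i>N}\|Q_i\|\le\operatorname{tr}P_N. \tag{5}$$

Let $0\le\chi\in C_c^\infty(V)$. Apply Fatou's lemma to the nonnegative second difference quotients of $s_N$, and transfer the differences to $\chi$. This gives
$$\int\chi\operatorname{tr}P_N\le\int s_N\,\Delta\chi.$$
The right side tends to $0$, since $s_N\to0$ pointwise and $|s_N|\le\|v\|$. Hence $\operatorname{tr}P_N(b)\to0$ for almost every $b$. Fix such a point.

The only multiplier at $b$ is $L=-(\nabla v_i(b))_i$. By (5), $Ah=-(Q_ih)_i$ defines a linear map from $Z$ to $\mathfrak L(Z,\ell^1)$. Let $r=|h|$ be small and let $L'=-(\xi_i)_i\in\Lambda(b+h)$, so that $\xi_i\in\partial v_i(b+h)$. The coordinate $R_i$ of $R$ is nonnegative and has the subgradient $\xi_i-\nabla v_i(b)$ at $h$. Therefore
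$$r\,|(\xi_i-\nabla v_i(b))\cdot e_j|\le R_i(h+re_j)+R_i(h-re_j).$$

The vector $\sum_{i>N}\nabla v_i(b)$ is a subgradient of $s_N$ at $b$, so it equals $\nabla s_N(b)$. Thus $\sum_{i>N}R_i(k)=\frac12P_Nk\cdot k+o(|k|^2)$. Summing the last inequality over $j$ and over $i>N$, and using $|h\pm re_j|\le2r$, we obtain
$$\sum_{i>N}|\xi_i-\nabla v_i(b)|\le4m\,r\operatorname{tr}P_N+o(r),$$
uniformly in $L'$. For each $i\le N$ we have $|\xi_i-\nabla v_i(b)-Q_ih|=o(r)$, also uniformly. Together with (5), this yields
$$\limsup_{h\to0}\ \sup_{L'\in\Lambda(b+h)}\frac{\|L'-L-Ah\|}{|h|}\le(4m+1)\operatorname{tr}P_N.$$
Let $N\to\infty$. ∎

For $1\le q<\infty$, we say that $W$ satisfies a *lower $q$-estimate* if there is a constant $c$ such that
$$\Big(\sum_i\|w_i\|^q\Big)^{1/q}\le c\,\Big\|\sum_iw_i\Big\|\quad\text{for all finite families in }W_+. \tag{6}$$

When (6) fails, we construct a curve as follows. For each $k\ge1$ choose finitely many nonzero $w_{k,i}\in W_+$ with
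$$\sum_i\|w_{k,i}\|^q=2k^{q+1},\qquad \Big\|\sum_iw_{k,i}\Big\|\le2^{-k}.$$
Divide $[-k,k]$ into consecutive closed intervals $J_{k,i}$ of lengths $(\|w_{k,i}\|/k)^q$. Let $\gamma_k:\mathbb R\to W$ be continuous, constant on $(-\infty,-k]$, zero on $[k,\infty)$, and affine on $J_{k,i}$ with increment $w_{k,i}$. The uniformly convergent sum
$$\gamma=\sum_k\gamma_k \tag{7}$$
is continuous, increasing and nonpositive.

**Theorem 6.** *Let $Z$ be arbitrary, and suppose that $W$ is not lattice isomorphic to any $\ell^1(I)$. Then there is a convex decreasing map $\phi:Z\to W$ of class $C^1$ such that, for $P[\phi]$,*
$$D\Lambda(b,L)(u)=\emptyset\qquad\text{whenever } b\in V,\ L\in\Lambda(b),\ \ell(u)\ne0.$$

**Proof.** It suffices to find a continuous increasing $\gamma:\mathbb R\to-W_+$ such that $(\gamma(s+h_n)-\gamma(s))/h_n$ diverges for every $s$ and every sequence $0\neq h_n\to0$. Indeed,
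$$\phi(z)=\int_0^{\ell(z)}\gamma(s)\,ds \tag{8}$$
is then convex, decreasing and $C^1$, and $\Lambda(b)=\{-\ell(\cdot)\gamma(\ell(b))\}$. A velocity of $\Lambda$ with $\ell(u)\ne0$ would give convergent quotients with $h_n=t_n\ell(u_n)$.

Suppose first that (6) fails for $q=1$, and take the curve (7). If $k>|s|$ and $|h|$ is small, the monotonicity of all the summands gives
$$\|\gamma(s+h)-\gamma(s)\|\ge\|\gamma_k(s+h)-\gamma_k(s)\|=k|h|.$$
So the norms of the quotients tend to infinity.

Suppose now that (6) holds for $q=1$. We use the classical renorming
$$\|w\|_1=\sup\Big\{\sum_i\|w_i\|:\ w_i\ge0,\ \sum_iw_i=|w|\Big\},$$
with finite sums. By the Riesz decomposition property it is additive on $W_+$, and it is an equivalent lattice norm. By Kakutani's theorem [15], a Banach lattice whose norm is additive on the positive cone is lattice isometric to some $L^1(\mu)$.

The indicators of the atoms of finite measure span a closed sublattice isometric to some $\ell^1(I)$. By assumption it is not all of $L^1(\mu)$, so there is a set $E$ of finite positive measure that contains no atom. Choose a smooth $\theta:\mathbb R\to(0,\mu(E))$ with $\theta'>0$, and increasing sets $E_s\subset E$ with $\mu(E_s)=\theta(s)$. Put $\gamma(s)=\mathbf 1_{E_s}-\mathbf 1_E$, a version of the standard nondifferentiable curve in $L^1$. Its difference quotients at $s$ tend to zero in measure, while their norms tend to $\theta'(s)>0$. Hence no sequence of them converges in norm. ∎

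## 4. Sensitivity analysis

We begin with the pointwise result, which holds in arbitrary Banach spaces.

**Theorem 7.** *Let $(b,y,G)$ be associated and let $L=TG$.*

(a) *The inclusions $\supset$ in* (S) *and* (S$^\flat$) *always hold.*

(b) *If* (C) *holds at $(b,L)$, then* (S) *holds. If in addition $\Psi$ is derivable at $(b,G)$, then $\Upsilon$ is derivable at $(b,y)$.*

(c) *If $\Lambda$ is Fréchet differentiable at $b$, with derivative $A$, then* (S) *and* (S$^\flat$) *hold, and*
$$D\Psi(b,G)(u)=\{H:\ TH=Au,\ -Gu-\pi Hb\in D\Upsilon(b,y)(u)\}. \tag{9}$$
*The same identity holds for $D^\flat$. Moreover, $\Upsilon$ is derivable at $(b,y)$ if and only if $\Psi$ is derivable at $(b,G)$.*

**Proof.** Part (a) follows from Theorem 4(c).

(b) Let $w$ be a velocity of $\Upsilon$. The quotients of $v$ converge to $Tw$, so along a subsequence $\Lambda$ has a velocity $M$. By Theorem 4(b), $Tw=-Lu$, that is, $w+Gu\in\operatorname{Ker}T$. Choose $\beta\in Z^*$ with $\beta(b)=1$ and put
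$$H=\widehat T^{-1}M-\beta(\cdot)(w+Gu). \tag{10}$$
Then $TH=M$ and $-Gu-\pi Hb=w$. By Theorem 4(c), $H\in D\Psi(b,G)(u)$, which proves (S). If $\Psi$ is derivable, (S) and (a) give $D\Upsilon(b,y)(u)\subset D^\flat\Upsilon(b,y)(u)$.

(c) Along any sequences $t_n\to0^+$ and $u_n\to u$, the map $\Lambda$ has exactly one velocity, $Au$. So Theorem 4(c) gives (9) for both derivatives. Taking $M=Au$ in (10) gives (S) and (S$^\flat$). The two versions of (9) show that derivability of $\Upsilon$ implies that of $\Psi$, and (b) gives the converse. ∎

**Example 8.** Let $Z=W=\mathbb R$, $V=(0,\infty)$, $Y=\mathbb R^2$, $Y_+=\{y:|y_2|\le y_1\}$, $Ty=y_1$ and $\pi y=(0,y_2)$. On $B=\{(z,s):|s|\le z\}$ put $g(z,s)=z$ and $f(z,s)=([(1-z)^+]^2,s)$. Then
$$\Upsilon(b)=\{[(1-b)^+]^2\}\times[-b,b],\qquad\Psi(b)=\{2(1-b)^+\}\times[-1,1].$$
At $b=1$ the multiplier is not differentiable, but (C) holds. The map $\Psi$ is derivable at $G=(0,-1)$, with $D\Psi(1,G)(u)=\{2(-u)^+\}\times[0,\infty)$. By Theorem 7(b), $\Upsilon$ is derivable at $y=(0,1)$ and $D\Upsilon(1,y)(u)=\{0\}\times(-\infty,u]$.

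Condition (C) depends only on $v$. The next theorem shows that it is the weakest such condition that guarantees (S).

**Theorem 9.** *Let $J$ be a nonempty set of pairs $(b,L)$, with $L\in\Lambda(b)$, at which* (C) *fails. There is a program with linear objective and constraint maps, with objective space $W\times\ell^1(J)$, and with the same $v$ and $\Lambda$, that has the following property. For each $(b,L)\in J$, formula* (S) *fails at an associated triple $(b,y,G)$ whose multiplier is $L$.*

In particular, one additional scalar objective suffices for a single pair.

**Proof.** For each $j=(b,L)\in J$ choose $t_n^j\to0^+$ and $u_n^j\to u^j$, with $b^j_n=b+t_n^ju_n^j\in V$, such that the quotients of $v$ converge to some $a^j$ and $\Lambda$ has no velocity along any subsequence. Then $L\in\Lambda(b_n^j)$ for only finitely many $n$, and we discard these indices.

Let $(e_j)$ be the unit vectors of $\ell^1(J)$. Let $B\subset Z\times W\times\ell^1(J)$ be the convex hull of the points
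$$(z,v(z),0)\quad(z\in V),\qquad (b_n^j,v(b_n^j),t_n^je_j)\quad(j\in J,\ n\in\mathbb N). \tag{11}$$
Put $g(z,w,\sigma)=z$, $f(z,w,\sigma)=(w,\sigma)$, $T(w,\sigma)=w$, $Y_+=W_+\times\{0\}$ and $Y_T=W\times\{0\}$. Since $v$ is convex and decreasing, this program has $T$-optimal solutions and its value function is $v$. By Lemma 1(a), its multiplier map is $\Lambda$.

Fix $j=(b,L)$ and drop the superscripts. The triple with $y=(v(b),0)$ and $G=(L,0)$ is associated, and $(a,e_j)\in D\Upsilon(b,y)(u)$. Suppose that (S) holds there. By Theorem 4(c), there are $s_k\to0^+$, points $z_k\to b$, multipliers $L_k\in\Lambda(z_k)$, and $T$-optimal solutions $x_k=(z_k',v(z_k),\sigma_k)$ of $(P_{z_k})$ such that
$$(L_k-L)/s_k\ \text{ converges},\qquad \sigma_k/s_k\to e_j.$$

Write $x_k$ as a convex combination, with coefficients $\lambda_i>0$, of points (11) with first coordinates $c_i$. The vectors
$$d_i=v(c_i)-v(z_k)+L_k(c_i-z_k)$$
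are nonnegative, while $\sum_i\lambda_id_i=L_k(z_k'-z_k)\le0$. Hence all $d_i$ vanish, and Lemma 1(a) gives $L_k\in\Lambda(c_i)$ for every $i$.

For large $k$, the $j$th coordinate of $\sigma_k$ is at least $s_k/2$. So one of the points in the combination is $(b_{n_k},v(b_{n_k}),t_{n_k}e_j)$ with $t_{n_k}\ge s_k/2$, and $L_k\in\Lambda(b_{n_k})$. Each $\Lambda(b_n)$ is closed and omits $L=\lim L_k$, so $n_k\to\infty$. Pass to a subsequence on which $n_k$ increases strictly and $s_k/t_{n_k}\in(0,2]$ converges. Then
$$\frac{L_k-L}{t_{n_k}}=\frac{s_k}{t_{n_k}}\cdot\frac{L_k-L}{s_k}$$
converges, contrary to the choice of the sequences. ∎

We can now state the main result. By Lemma 1(b), the only assumption on the programs in it is that $T$-optimal solutions exist for all $b\in V$.

**Theorem 10.** *Let $\dim Z<\infty$. The following statements are equivalent.*

(i) *$W$ is lattice isomorphic to $\ell^1(I)$ for some set $I$.*

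(ii) *For every program, $\Lambda$ is Fréchet differentiable almost everywhere in $V$.*

(iii) *For every program there is a Lebesgue null set $N$ such that, at every associated triple $(b,y,G)$ with $b\notin N$, formulas* (S) *and* (S$^\flat$) *hold, and $\Upsilon$ is derivable at $(b,y)$ if and only if $\Psi$ is derivable at $(b,G)$.*

(iv) *Every program has at least one associated triple at which* (S) *holds.*

**Proof.** Theorem 5 gives (i)⇒(ii), and Theorem 7(c) gives (ii)⇒(iii). Associated triples exist over every $b$ by Lemma 2, so (iii)⇒(iv).

If (i) fails, take the program of Theorem 6 and a direction $u$ with $\ell(u)\ne0$. At every associated triple the left side of (S) is $\{\phi'(b)u\}$ and the right side is empty. So (iv) fails. ∎

The obstruction in Theorem 10 lies in the dual program. If $W$ has a strictly positive functional $w^*$, replacing $T$ by $w^*T$ leaves $\Upsilon$ unchanged, and (iii) applies to the dual program of $w^*T$.

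Next we show that the exceptional set can contain any null set, and that the restriction on $\dim Z$ cannot be dropped. The use of distances to compact sets follows the idea of the counterexamples of Borwein and Noll [12].

**Theorem 11.** *Suppose that $\ell$ can be chosen with $\ell(z)\ge\|z\|$ on $Z_+$, as is always possible when $\dim Z<\infty$. Let $E\subset V$ be a nonempty set that is Lebesgue null if $\dim Z<\infty$, and $\sigma$-compact otherwise. Then there is a program for which* (S) *fails at some associated triple over each $b\in E$.*

**Proof.** Fix $w_0\in W_+$ of norm one. If $\rho:Z\to\mathbb R$ is convex and $1$-Lipschitz, then $\phi=(\rho-\ell)w_0$ is convex and decreasing, and $P[\phi]$ satisfies (H). By Theorem 9, it suffices to choose $\rho$ so that (4) fails for all $b\in E$ and $L\in\Lambda(b)$.

In finite dimension we may take $Z$ to be Euclidean $\mathbb R^m$, rescaling $\ell$. Choose open sets $U_k\supset E$ of measure at most $2^{-k}$. Let $\mu$ be the probability measure with density proportional to $e^{-|z|^2}+\sum_k\mathbf 1_{U_k}(z)$. Then
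$$r^{-m}\mu\{z:|z-b|<r\}\to\infty\quad\text{as }r\to0^+,\qquad b\in E. \tag{12}$$
The Brenier–McCann theorem [16] states that an absolutely continuous probability measure on $\mathbb R^m$ is carried to any prescribed probability measure by the gradient of a convex function. Let $\nabla\rho$ carry $\mu$ to normalized Lebesgue measure on the unit ball. As $\mu$ has positive density, $\rho$ is finite everywhere and $1$-Lipschitz.

If (4) held at $b\in E$, there would be a constant $c$ such that, for small $r$, $\nabla\rho$ maps almost all of $\{z:|z-b|<r\}$ into a ball of radius $cr$. That set would then have $\mu$-measure at most $(cr)^m$, contradicting (12).

In infinite dimension, cover $E$ by nonempty compact convex sets $K_k$, $k\geq1$, and put
$$\rho(z)=\sum_k2^{-k}\big(\operatorname{dist}(z,K_k)-\operatorname{dist}(0,K_k)\big).$$
Let $b\in E\cap K_k$ and let $r>0$ be small. The set $K_k-b$ lies within $r/4$ of a finite-dimensional subspace. By Riesz's lemma there is $h$ with $\|h\|=r$ and $\operatorname{dist}(b+h,K_k)\ge r/2$. Since all the summands of $\rho$ are convex, $\|R(h)+R(-h)\|\ge2^{-k-1}r$. But (2) and (4) would give $\|R(\pm h)\|=O(r^2)$. ∎

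Every finite Borel measure on a separable Banach space is carried by a $\sigma$-compact set. So, for the cones in Theorem 11, no nonzero finite measure on $V$ can replace Lebesgue measure when $Z$ is separable and infinite-dimensional.

Theorem 10 excludes lattices such as $\ell^2$, $c_0$ and $L^1[0,1]$. For these, and for arbitrary $Z$, a formula is recovered by projecting before differentiating.

**Theorem 12.** *Suppose that $W$ has order continuous norm. For every $b\in V$, $y\in\Upsilon(b)$ and $u\in Z$, there is an associated triple $(b,y,G)$ such that $TGu$ is the least element of $\{Lu:L\in\Lambda(b)\}$. For every such $G$,*
$$D\Upsilon(b,y)(u)=-Gu-D(\pi\Psi)(b,\pi G)(u)(b), \tag{13}$$
*and the same holds for $D^\flat$. At every associated triple, $\Upsilon$ is derivable at $(b,y)$ if and only if $\pi\Psi$ is derivable at $(b,\pi G)$.*

*If the norm of $W$ is not order continuous, there are a program and a direction $u$ for which* (13) *fails at every associated triple.*

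**Proof.** Let $p$ be as in the proof of Lemma 1. By order continuity, the monotone quotients defining $p(u)$ converge to it in norm. Since $v$ is locally Lipschitz, $\|p(z)\|\le c\|z\|$ for some $c$, and
$$(v(b+t_nu_n)-v(b))/t_n\to p(u)\qquad\text{whenever }t_n\to0^+,\ u_n\to u.$$
The map $M$ in (1) satisfies $-p(-z)\le Mz\le p(z)$, so it is continuous and $-M\in\Lambda(b)$. Every $L\in\Lambda(b)$ satisfies $Lu\ge-p(u)$. Hence the least element exists and equals $-p(u)$, and Lemma 2 provides $G$.

Now take any associated triple. By (3) and Theorem 4(a),
$$D\Upsilon(b,y)(u)=\widehat T^{-1}p(u)+D(\pi\Upsilon)(b,\pi y)(u),$$
$$D(\pi\Psi)(b,\pi G)(u)=\{K\in\mathfrak L(Z,\operatorname{Ker}T):-\pi Gu-Kb\in D(\pi\Upsilon)(b,\pi y)(u)\},$$
and the same identities hold for $D^\flat$. Since $K\mapsto Kb$ maps onto $\operatorname{Ker}T$, they give the equivalence of derivability. When $TGu=-p(u)$, they also give (13).

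An order complete Banach lattice whose norm is not order continuous contains a closed sublattice isomorphic to $\ell^\infty$ [15, Section 2.4]. Enumerate the rationals as $(r_n)$ and define, with values in this sublattice,
$$\phi(z)=\big((r_n-\ell(z))^+-r_n^+\big)_n.$$
This map is convex and decreasing. With $a_b=(\mathbf 1_{\{r_n>\ell(b)\}})_n$, the operator $\ell(\cdot)a_b$ is a multiplier of $P[\phi]$ at $b$, so (H) holds.

Let $\ell(u)=1$, $t_k\to0^+$ and $u_k\to u$. The quotients $(\phi(b+t_ku_k)-\phi(b))/t_k$ converge coordinatewise to $-a_b$. Using rationals that decrease to $\ell(b)$, we see that their $\ell^\infty$-distance from $-a_b$ is at least $1$ for large $k$. So the left side of (13) is empty. The right side is $\{-Gu\}$, because $\pi=0$. ∎

The $T$-component of these formulas is the approximation $v(b+h)\approx v(b)-Lh$. The order of its error is also determined by the lattice.

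**Theorem 13.** *Let $\dim Z<\infty$ and $1\le q<\infty$. If $W$ satisfies a lower $q$-estimate, then for every program, for almost every $b$ and for $L\in\Lambda(b)$,*
$$\|v(b+h)-v(b)+Lh\|=O(\|h\|^{1+1/q}). \tag{14}$$
*Otherwise there is a program for which* (14) *fails for all $b\in V$ and $L\in\Lambda(b)$.*

**Proof.** Let $Z=\mathbb R^m$, with basis $(e_j)$, and put
$$\delta(b,h)=v(b+h)+v(b-h)-2v(b)=R(h)+R(-h).$$
On a segment $\{a+se_j:s_0\le s\le s_1\}\subset V$, choose $L_s\in\Lambda(a+se_j)$ and put $\eta(s)=-L_se_j$. By (2), $\eta$ is increasing and
$$0\le\delta(a+se_j,te_j)\le t\big(\eta(s+t)-\eta(s-t)\big)$$
for $s_0<s<s_1$ and small $t>0$.

Let $\omega(s)$ be the supremum of $\sum_i\|\eta(r_i)-\eta(r_{i-1})\|^q$ over all partitions of $[s_0,s]$. By (6), $\omega$ is finite. It is increasing, and $\|\eta(s')-\eta(s)\|^q\le\omega(s')-\omega(s)$ for $s<s'$. Hence $\|\delta(a+se_j,te_j)\|=O(|t|^{1+1/q})$ wherever $\omega$ has a finite derivative, and so for almost every $s$.

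Since $v$ is continuous, the set of points at which this estimate holds is Borel. By Fubini's theorem, it holds at almost every $b$ for all $j$. At such a point, convexity of $R$ gives
$$0\le R(h)\le\frac1m\sum_jR(mh_je_j)\le\frac1m\sum_j\delta(b,mh_je_j),$$
which proves (14).

If (6) fails, take $P[\phi]$ with $\phi$ given by (7) and (8). Let $\ell(u)=1$ and $s=\ell(b)$. For large $k$, the point $s$ lies in some $J_{k,i}$, whose length $d$ is at most $2^{-kq}$. Then
$$\delta(b,2du)=\int_0^{2d}\big(\gamma(s+t)-\gamma(s-t)\big)\,dt\ge d\,w_{k,i}.$$
So $\|\delta(b,2du)\|\ge k\,d^{1+1/q}$, and letting $k\to\infty$ contradicts (14). ∎

In particular, $1+1/q$ is the best exponent for $W=\ell^q$ and for $W=L^q[0,1]$.

Theorem 10 makes the derivability of $\Upsilon$ and of $\Psi$ equivalent almost everywhere, but it does not assert either. For strongly convex programs both follow from the data, with no differentiability assumption on $f$ or $g$.

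**Corollary 14.** *Let $Z$ and $\operatorname{Ker}T$ be finite-dimensional, let $W$ be lattice isomorphic to $\ell^1(I)$, and let $\pi f$ be locally Lipschitz on $B$. Suppose that $w^*Tf$ is strongly convex for some positive $w^*\in W^*$. Then $\Upsilon$ is single-valued. For almost every $b$, $\Upsilon$ is Fréchet differentiable at $b$, $\Psi$ is derivable at $(b,G)$ for every $G\in\Psi(b)$, and*
$$\{\Upsilon'(b)u\}=-Gu-\pi D\Psi(b,G)(u)(b)\qquad(u\in Z).$$

**Proof.** Strong convexity makes $x_b$ unique. The midpoint of $x_b$ and $x_{b+h}$ is feasible for $(P_{b+h/2})$. So there is a constant $c>0$ such that
$$c\|x_{b+h}-x_b\|^2\le w^*\big(\tfrac12R(h)-R(h/2)\big)\le\tfrac12w^*R(h).$$
By Theorem 5 and (2), $\|R(h)\|=O(\|h\|^2)$ at almost every $b$. At these points $v$ is Fréchet differentiable and $\|\pi\Upsilon(b+h)-\pi\Upsilon(b)\|=O(\|h\|)$.

By Stepanov's theorem [17, 3.1.9], a map between finite-dimensional spaces is differentiable at almost every point where such an estimate holds. Thus $\Upsilon=\widehat T^{-1}v+\pi\Upsilon$ is Fréchet differentiable, and hence derivable, almost everywhere. Theorem 10 completes the proof. ∎

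## References

[1] P. Jiménez Guerra, M.A. Melguizo, M.J. Muñoz-Bouzo, Sensitivity analysis in convex programming, Comput. Math. Appl. 58 (2009) 1239–1246.

[2] T. Tanino, Stability and sensitivity analysis in convex vector optimization, SIAM J. Control Optim. 26 (1988) 521–536.

[3] D.S. Shi, Contingent derivative of the perturbation map in multiobjective optimization, J. Optim. Theory Appl. 70 (1991) 385–396.

[4] A. Balbás, P. Jiménez Guerra, Sensitivity analysis for convex multiobjective programming in abstract spaces, J. Math. Anal. Appl. 202 (1996) 645–658.

[5] P. Jiménez Guerra, M.A. Melguizo, M.J. Muñoz-Bouzo, The envelope theorem for multiobjective convex programming via contingent derivatives, J. Math. Anal. Appl. 372 (2010).

[6] F. García, M.A. Melguizo Padial, Sensitivity analysis in convex optimization through the circatangent derivative, J. Optim. Theory Appl. 165 (2015).

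[7] F. García, M.A. Melguizo Padial, A natural extension of the classical envelope theorem in vector differential programming, J. Global Optim. 63 (2015).

[8] F. García-Castaño, M.A. Melguizo Padial, Lagrange multipliers, duality, and sensitivity in set-valued convex programming via pointed closed convex processes, arXiv:2401.07536.

[9] J.-P. Penot, Differentiability of relations and differential stability of perturbed optimization problems, SIAM J. Control Optim. 22 (1984) 529–551.

[10] M. Valadier, Sous-différentiabilité de fonctions convexes à valeurs dans un espace vectoriel ordonné, Math. Scand. 30 (1972) 65–74.

[11] J.M. Borwein, Continuity and differentiability properties of convex operators, Proc. London Math. Soc. (3) 44 (1982) 420–444.

[12] J.M. Borwein, D. Noll, Second order differentiability of convex functions in Banach spaces, Trans. Amer. Math. Soc. 342 (1994) 43–81.

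[13] J.-P. Aubin, H. Frankowska, Set-Valued Analysis, Birkhäuser, Boston, 1990.

[14] D. Azagra, A. Cappello, P. Hajłasz, A geometric approach to second-order differentiability of convex functions, arXiv:2303.06265.

[15] P. Meyer-Nieberg, Banach Lattices, Springer, Berlin, 1991.

[16] R.J. McCann, Existence and uniqueness of monotone measure-preserving maps, Duke Math. J. 80 (1995) 309–323.

[17] H. Federer, Geometric Measure Theory, Springer, Berlin, 1969.
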